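# Symmetry breaking in soft clustering for almost every data set

Claude

*Autonomous unpublished manuscript*

***Abstract*—Annealing methods for soft clustering refine their solutions through bifurcations which break the symmetry of relabeling the classes. Parker, Dimitrov and Gedeon proved that branches with symmetry $S_m\times S_n$ leave a singular point that satisfies several nondegeneracy hypotheses, and left open whether there are other branches. We settle this question for almost every finite data set, for all numbers of classes and all positive values of the annealing parameter at once. For the Information Distortion method and for basic Deterministic Annealing, the stationary points locally form either one analytic arc of constant symmetry or exactly $2^{M-1}$ arcs. In the second case $M$ equal classes stay together on one arc, and each of the other arcs divides them into two groups. The binary symmetric channel shows that the exceptional data sets cannot be ignored. When $M\ge3$, no new branch is locally optimal for the annealing problem near the bifurcation. For the Information Bottleneck we prove that, for almost every finite data set, no cluster of positive mass splits. We also correct the assertion that all bifurcating branches are degenerate.**

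***Index Terms*—Annealing, bifurcations, clustering, genericity, information distortion, symmetry breaking**

## I. Introduction

One way to describe a neural code is to sort the responses of a neuron into a few classes which retain information about the stimulus. The Information Distortion [2] and Information Bottleneck [3] methods do this by optimizing a soft clustering, as does Deterministic Annealing [4] for geometric data. In each method a solution is followed as an annealing parameter grows, and classes that were equal become different at bifurcations. It is natural to ask which bifurcations a typical data set can produce.

Parker, Dimitrov and Gedeon [1], building on [5], studied this question with equivariant bifurcation theory. Their main theorem [1, Theorem 6.2] assumes that $M$ equal classes have a singular Hessian block with a one dimensional kernel, that the other blocks and an auxiliary matrix are nonsingular, and that a crossing condition holds. It produces branches with isotropy $S_m\times S_n$ for every $m+n=M$. The authors point out that branches of other types, such as $S_a\times S_b\times S_c$, had been neither observed nor ruled out for any of the three methods. They also lack an explanation of why only the branches with isotropy $S_{M-1}$ are found to be optimal. The analysis was later extended to the Information Bottleneck [6].

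For a generic $S_M$-equivariant vector field on the standard representation, the answer is known. Field and Richardson [7] showed that all branches have isotropy $S_m\times S_n$, that those with $m\ne n$ are transcritical, and that all are unstable when $M\ge3$; see also Arjevani and Field [8]. That theory allows arbitrary perturbations of the vector field, whereas a clustering problem can be perturbed only through its data. A $2\times2$ joint distribution has three parameters, and a statement about it must cover arbitrarily many classes and every point of every secondary branch. Special data do behave differently, as in the symmetric Gaussian mixture problems of Akaho and Kappen [9]. Marta and Causin [10] obtain genericity results for the critical points of one mixture of heat kernels by varying its weights, under a lower bound on the number of components. In a clustering problem the corresponding weights are Lagrange multipliers, which depend on all the classes and cannot be chosen freely.

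For problems in which the masses of the clusters adjust freely, Rose [11] distinguished the splitting of a cluster from the growth of a new one, and Agmon [12] describes cluster-merging bifurcations of the Information Bottleneck. Zou et al. [13] give a cubic test which rules out splitting at the first transition of the optimal solution, for scalar sources with Bregman losses.

In this contribution we classify the symmetry breaking at all stationary points, for almost every data set and with no relation assumed between the number of classes and the sizes of the alphabets. The argument supposes that a degeneracy persists on an open set of data. Each degeneracy then gives a vector normal to a certain manifold of multipliers. We bound the codimension of this manifold and show that there would be too many independent normal vectors.

Section II states the problems and summarizes the results, and section III collects the tools. Section IV determines the possible kernels of the Hessian. The main theorem is proved in section V, and its consequences for optimality are drawn in section VI.

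## II. Analytic Formulation

Fix $K\ge2$, an open convex set $\Omega\subset\mathbb R^L$, and a real analytic function $\phi$ on $\Omega$. A *data set* consists of weights $w_y>0$ and points $a_y\in\Omega$ for $y=1,\dots,K$. Thus $(w,a)$ ranges over $\mathcal D=(0,\infty)^K\times\Omega^K$.

We record a soft clustering $q(\nu|y)$ into $N\ge2$ classes by the vectors $z^\nu\in\mathbb R^K$ with $z^\nu_y=w_yq(\nu|y)$. They range over
$$\Delta=\Big\{(z^1,\dots,z^N): z^\nu\ge0,\ \sum_\nu z^\nu=w\Big\}.$$
For $x\in\mathbb R^K$ write $\langle x\rangle=\sum_yx_y$. A class $z$ has *mass* $\langle z\rangle$ and *centroid* $c(z)=\sum_yz_ya_y/\langle z\rangle$. For $\sigma\in\{0,1\}$ put
$$g(z)=-\sum_yz_y\log z_y+\sigma\langle z\rangle\log\langle z\rangle,\qquad h(z)=\langle z\rangle\,\phi(c(z)),\qquad f=g+\beta h .$$
With $G=\sum_\nu g(z^\nu)$ and $D=\sum_\nu h(z^\nu)$, the *annealing problem* and the *constrained problem* are
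$$\max_\Delta\ (G+\beta D), \tag{1}$$
$$\max_\Delta\ G\quad\text{subject to}\quad D\ge D_0 . \tag{2}$$

For a positive joint distribution $p(X,Y)$, take $w_y=p(y)$, $a_y=p(\cdot|y)$ and $\phi(c)=\sum_xc_x\log c_x$ on the open simplex. Let $T$ denote the class. Up to constants, $D=I(X;T)$, and $G$ is $H(T|Y)$ if $\sigma=0$ and $-I(Y;T)$ if $\sigma=1$. These are the Information Distortion and Information Bottleneck problems. The choice $\phi(c)=\|c\|^2$ gives Deterministic Annealing with squared error, in its basic form if $\sigma=0$ and its mass-constrained form if $\sigma=1$. Other convex $\phi$ give Bregman clustering [14].

A *stationary point* is a triple $(z,\lambda,\beta)$ with all $z^\nu_y>0$, $\lambda\in\mathbb R^K$ and $\beta>0$, such that $\sum_\nu z^\nu=w$ and every class solves the *class equation*
$$\nabla f(z^\nu)+\lambda=0. \tag{3}$$
The group $S_N$ permutes the classes. The isotropy group of a stationary point therefore records which classes are equal.

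### A. An Example: The Binary Symmetric Channel

Consider the Information Distortion problem for $p(x,y)=(1+\rho xy)/4$, where $x,y\in\{\pm1\}$ and $0<\rho<1$. For a class $z_y=\mu(1+sy)/2$, the derivative $\partial f/\partial z_y$ equals, up to a term depending only on $\beta$,
$$-\log\mu-\tfrac12\log(1-s^2)+\tfrac\beta2\log(1-\rho^2s^2)+y\big(\beta\rho\operatorname{artanh}\rho s-\operatorname{artanh}s\big).$$
Let $N>2k\ge2$ and $0<t<1$. Give $k$ classes the value $s=t$, another $k$ the value $s=-t$, and the rest $s=0$. Set
$$\beta=\frac{\operatorname{artanh}t}{\rho\operatorname{artanh}\rho t},\qquad \mu=C\,\frac{(1-\rho^2s^2)^{\beta/2}}{(1-s^2)^{1/2}},$$
with $C$ chosen so that the masses add up to one. All classes then have the same gradient, and they sum to $w$.

We obtain a branch with isotropy $S_k\times S_k\times S_{N-2k}$. It leaves the uniform clustering at $\beta=\rho^{-2}$, a point which satisfies the hypotheses of [1, Theorem 6.2] (see (15) below). So branches with three groups do exist, and they can be excluded only by leaving out some data sets.

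### B. Results in this contribution

Each statement holds for Lebesgue almost every data set, simultaneously for all $N\ge2$ and $\beta>0$.

1) For $\sigma=0$, the stationary points locally form either one arc of constant isotropy or exactly $2^{M-1}$ arcs, on which $M$ equal classes stay together or divide into two groups. No other branch exists (Theorem 5.4, the main result).
2) For $\sigma=0$, a branch with $m\neq n$ is transcritical exactly when the auxiliary matrix of [1] is nonsingular (Theorem 5.2). This corrects [1, Theorem 6.3].
3) For $\sigma=1$, no cluster of positive mass splits (Theorem 5.5).
4) For $\sigma=0$, a path of locally optimal stationary points of (1) can change isotropy only at bifurcations with $M=2$. For $M\ge3$, only half of each branch with isotropy $S_{M-1}$ can become optimal without passing through another symmetry breaking bifurcation (Theorem 6.1).
5) For the Information Distortion problem at small positive information rates, the global solutions of (2) have isotropy $S_{N-1}$ (Theorem 6.2).

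## III. Mathematical Preliminaries

### A. Notation and Standard Facts

The symbols $\nabla$ and $d^k$ denote derivatives in $z$ when applied to a function of one class. The *block* of a class $z$ is $B(z)=d^2f(z)$. The vector $d^3f[v,v]$ is defined by $x\cdot d^3f[v,v]=d^3f[v,v,x]$, and $\mathbf 1=(1,\dots,1)^T$.

We use three standard facts.

- *Transversality* [15]. If $0$ is a regular value of a smooth map $\Phi(\zeta,\delta)$, then it is a regular value of $\Phi(\cdot,\delta)$ for almost every $\delta$.
- *Second order condition* [16]. At a local maximum where the gradients of the active constraints are independent, the multipliers are unique, and the Hessian of the Lagrangian is nonpositive on vectors orthogonal to those gradients.
- *Exponential sums.* A nontrivial real combination of $k$ functions $e^{s_ib}$ with distinct real $s_i$ has at most $k-1$ real zeros in $b$, counted with multiplicity. This follows from Rolle's theorem by induction.

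**Lemma 3.1:** Let $Z$ be the common zero set of finitely many analytic functions on an open subset of $\mathcal D\times\mathbb R^k$. If the projection of $Z$ to $\mathcal D$ is not a null set, then $Z$ contains the graph of an analytic map defined on a nonempty open subset of $\mathcal D$.

*Proof:* The set $Z$ is a countable union of analytic submanifolds [17], and one of them has a projection which is not null. By Sard's theorem the projection is a submersion at some point of this submanifold. It then has a local analytic section. □

### B. The Class Equation

Put $\theta(z)=\beta\nabla\phi(c(z))\in\mathbb R^L$. Differentiation gives
$$\frac{\partial f}{\partial z_y}=-\log z_y+a_y\cdot\theta(z)+\kappa(z),\qquad \nabla_{a_y}f=z_y\,\theta(z), \tag{4}$$
where the scalar $\kappa(z)$ does not depend on $y$. For $s>0$,
$$\nabla f(sz)=\nabla f(z)+(\sigma-1)(\log s)\mathbf 1,\qquad\text{so}\qquad B(z)z=(\sigma-1)\mathbf 1 . \tag{5}$$
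If $\sigma=0$, every $v\in\ker B(z)$ therefore has $\langle v\rangle=0$, and is not a multiple of $z$ unless it vanishes. If $\sigma=1$, then $z\in\ker B(z)$.

By (5), multiplying $w$ by a constant only rescales the stationary points and shifts $\lambda$. A conclusion that we prove for almost every $(w,a)$ thus also holds for almost every data set with $\langle w\rangle=1$, and in particular for almost every $p(X,Y)$.

**Lemma 3.2:** Let $z$ solve (3), and let $v\in\ker B(z)$ with $v\notin\mathbb Rz$. Put $b_y=v_y/z_y$ and $\theta'=d\theta(z)[v]$. Then $b$ is not constant and $\theta'\ne0$. If $\tilde z$ solves (3) with the same $\lambda,a,\beta$, and $\theta(\tilde z)-\theta(z)=s\theta'$, then $\tilde z_y=Cz_ye^{sb_y}$ for some $C>0$.

*Proof:* By (4), the equation $Bv=0$ reads
$$b_y=a_y\cdot\theta'+d\kappa[v]. \tag{6}$$
Since $v\notin\mathbb Rz$, $b$ is not constant, and so $\theta'\neq0$. Again by (4), $\log(\tilde z_y/z_y)$ differs from $a_y\cdot(\theta(\tilde z)-\theta(z))$ by a constant. Now apply (6). □

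We call $(v,u)$ a *cusp* at $z$ if
$$v\notin\mathbb Rz,\qquad Bv=0,\qquad Bu+d^3f[v,v]=0 .$$
In that case $(v,u+\mu v)$ is also a cusp for every real $\mu$.

The parameters of the class equation are $\pi=(\lambda,a,\beta)$. By (4), the gradient of $f(z)+\lambda\cdot z$ with respect to $\pi$ is
$$\Gamma(z)=\big(z,\ z\theta(z)^T,\ h(z)\big)\in\mathbb R^K\times\mathbb R^{K\times L}\times\mathbb R .$$
This map is homogeneous of degree one in $z$. Write $\Gamma_2(v,u)=d^2\Gamma[v,v]+d\Gamma[u]$ and $\theta''=d^2\theta[v,v]+d\theta[u]$. Omitting the last component,
$$d\Gamma[v]=(v,\ v\theta^T+z\theta'^T),\qquad \Gamma_2(v,u)=(u,\ u\theta^T+2v\theta'^T+z\theta''^T). \tag{7}$$

## IV. The Kernel of the Hessian

Here we show that, for almost all data, no stationary point has a block which is more degenerate than necessary.

### A. Families of Stationary Points

A *family* is an analytic map which assigns a stationary point with $N$ classes to each $(w,a)$ in a nonempty open set $O\subset\mathcal D$. It defines the map
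$$\Lambda:O\to\mathbb R^K\times\mathbb R^{K\times L}\times\mathbb R,\qquad (w,a)\mapsto\pi=(\lambda,a,\beta).$$
We shrink $O$ so that $\Lambda$ has constant rank and its image is an embedded submanifold $\mathcal S$. Let $j$ be the dimension of the fibers of $\Lambda$. Fix $\pi\in\mathcal S$, and let $\mathcal N$ be the normal space of $\mathcal S$ at $\pi$. The target has one more dimension than $O$, so
$$\dim\mathcal N=j+1 .$$

**Lemma 4.1:** Let $z$ be a class of the family at any point of the fiber over $\pi$.

1) If $v\in\ker B(z)$, then $d\Gamma(z)[v]\in\mathcal N$.
2) If this class has a cusp $(v,u)$ which depends analytically on the data in $O$, then $\Gamma_2(v,u)\in\mathcal N$.

*Proof:* Let $\delta z$ and $\delta\pi$ be derivatives along a direction in $O$. The vectors $\delta\pi$ fill the tangent space of $\mathcal S$ at $\pi$. Differentiating (3) and pairing with $x\in\mathbb R^K$ gives
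$$x^TB\,\delta z+d\Gamma[x]\cdot\delta\pi=0 . \tag{8}$$
The choice $x=v$ proves the first claim. Differentiating $Bv=0$ and pairing with $v$ gives
$$d^3f[v,v,\delta z]+d^2\Gamma[v,v]\cdot\delta\pi=0 .$$
Adding (8) with $x=u$ cancels the terms in $\delta z$, which proves the second claim. □

The next lemma is the key step. Its bounds involve neither $N$ nor $L$.

**Lemma 4.2:** If $\sigma=0$, then $\dim\mathcal N=1$. If $\sigma=1$, then $\dim\mathcal N\le r+1$, where $r$ is the dimension of the span of the classes at any given point of the fiber.

*Proof:* Let $P$ be the projection onto the first factor $\mathbb R^K$. A tangent vector to the fiber has the form $(\delta w,0)$, and (8) shows that $\delta z^\nu\in\ker B(z^\nu)$ along it. By Lemma 4.1, $\sum_\nu d\Gamma(z^\nu)[\delta z^\nu]$ lies in $\mathcal N$, and its image under $P$ is $\sum_\nu\delta z^\nu=\delta w$. Hence $\dim P\mathcal N\ge j$, and
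$$\dim(\mathcal N\cap\ker P)\le1 . \tag{9}$$

Let $z(s)$ be one class along an analytic arc in the fiber, and put $\hat z=z/\langle z\rangle$. We claim that $\hat z$ is constant.

We have $z'\in\ker B(z)$. It follows that $\hat z'\in\ker B(z)$ too, because $\langle z'\rangle=0$ if $\sigma=0$, and $z\in\ker B(z)$ if $\sigma=1$. By homogeneity and Lemma 4.1,
$$\tfrac{d}{ds}\Gamma(\hat z(s))=d\Gamma(z(s))[\hat z'(s)]\in\mathcal N\quad\text{for all }s .$$
Let $\mathcal N_0$ be the span of these vectors. Let $V$ be the space of functions of $s$ spanned by the $\hat z_y$. Let $W$ be the space spanned by $V$ and the products $\hat z_y\theta_l$, where $\theta_l$ runs over the coordinates of $\theta(z(s))$. Both spaces contain the constants, since $\sum_y\hat z_y=1$.

The dimension of the span of the values of a vector function equals the dimension of the span of its coordinate functions. Therefore $\dim P\mathcal N_0=\dim V-1$ and $\dim\mathcal N_0\ge\dim W-1$. By (9), $\dim W\le\dim V+1$, so $W=V+\mathbb R\chi$ for some function $\chi$.

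Suppose that $\hat z$ is not constant. Then $\psi=\log(z_y/z_{y'})$ is nonconstant for some pair $y,y'$. By (3) and (4),
$$\psi=\lambda_y-\lambda_{y'}+(a_y-a_{y'})\cdot\theta ,$$
and $\lambda$ and $a$ are constant on the fiber. Hence $\psi V\subset V+\mathbb R\chi$. By induction,
$$V+\psi V+\dots+\psi^kV\subset V+\operatorname{span}(\chi,\psi\chi,\dots,\psi^{k-1}\chi).$$
The right side has dimension at most $\dim V+k$. The left side contains the $2k+2$ functions $\psi^i\hat z_{y'}$ and $\psi^i\hat z_y=\psi^ie^\psi\hat z_{y'}$, for $0\le i\le k$. They are linearly independent, because $\psi$ takes an interval of values. This is impossible for large $k$, and the claim follows.

Consequently each $\delta z^\nu$ is a multiple of $z^\nu$ along the fiber. If $\sigma=0$, then $\langle\delta z^\nu\rangle=0$ forces $\delta z^\nu=0$, so $\delta w=0$ and $j=0$. If $\sigma=1$, then $\delta w$ lies in the span of the classes, so $j\le r$. □

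### B. The Case $\sigma=0$

**Theorem 4.3:** Let $\sigma=0$. For almost every data set, the following hold at every stationary point, for every $N$.

1) The kernel of each block has dimension at most one.
2) Any two classes with singular blocks are equal.
3) If $v\ne0$ lies in the kernel of a block, then $d^3f[v,v,v]\ne0$.

*Proof:* If $\ker B=\mathbb Rv$ and $d^3f[v,v,v]=0$, then $d^3f[v,v]$ is in the range of $B$, so there is a cusp. It therefore suffices to exclude three configurations: two independent kernel vectors at one class, a cusp, and nonzero kernel vectors at two unequal classes.

Each configuration is described by analytic equations and open conditions on the data, the stationary point and the vectors concerned. Suppose that, for some $N$, one of them occurs for a set of data which is not null. Lemma 3.1 gives a family along which it occurs, with the vectors depending analytically on the data. By Lemma 4.2, $\mathcal N$ is a line.

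*Two kernel vectors.* If $v_1,v_2$ are independent, then by (7) so are $d\Gamma[v_1]$ and $d\Gamma[v_2]$. Both lie in $\mathcal N$, a contradiction.

*A cusp.* The vector $d\Gamma[v]$ spans $\mathcal N$, and $\Gamma_2(v,u)\in\mathcal N$. After adding a multiple of $v$ to $u$, we may assume $\Gamma_2(v,u)=0$. By (7), $u=0$ and $2v\theta'^T+z\theta''^T=0$. As $v$ and $z$ are independent, $\theta'=0$. This contradicts Lemma 3.2.

*Two unequal classes.* Let $v$ and $\tilde v$ be nonzero kernel vectors at $z\neq\tilde z$. Rescale $\tilde v$ so that $d\Gamma(z)[v]=d\Gamma(\tilde z)[\tilde v]$. Then $\tilde v=v$ and
$$v\theta^T+z\theta'^T=v\tilde\theta^T+\tilde z\tilde\theta'^T .$$
Summing over $y$ and using $\langle v\rangle=0$ gives $\langle z\rangle\theta'=\langle\tilde z\rangle\tilde\theta'$. Hence
$$v(\tilde\theta-\theta)^T=\Big(z-\frac{\langle z\rangle}{\langle\tilde z\rangle}\tilde z\Big)\theta'^T .$$
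Since $v\ne0$ and $\theta'\ne0$, there is a real $s$ with $\tilde\theta-\theta=s\theta'$ and $sv=z-\langle z\rangle\tilde z/\langle\tilde z\rangle$. Divide the last equation by $z_y$ and use Lemma 3.2. For some $C'>0$,
$$sb_y+C'e^{sb_y}=1\quad\text{for all }y .$$
The function $x+C'e^x$ is strictly increasing, so $sb_y$ does not depend on $y$. As $b$ is not constant, $s=0$ and $\tilde z$ is a multiple of $z$. Both solve (3), so (5) gives $\tilde z=z$, a contradiction.

Finally, take the union of the null sets over $N$. □

### C. The Case $\sigma=1$

Now every block is singular, and the normal space is larger.

**Theorem 4.4:** Let $\sigma=1$. For almost every data set, no class $z$ of any stationary point, for any $N$, has a vector $v\in\ker B(z)$ with $v\notin\mathbb Rz$ and $d^3f[v,v,v]=0$.

*Proof:* By homogeneity, $d^3f[v,v,z]=-v^TBv=0$. So if such a $v$ exists, either $\dim\ker B\ge3$, or $\ker B=\operatorname{span}(z,v)$ and there is a cusp. As before, we may suppose that one of these configurations occurs along a family.

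At one point of the family, choose classes $z^1=z,z^2,\dots,z^r$ which form a basis of the span of all the classes. Put $\theta_i=\theta(z^i)$. The vectors $\Gamma(z^i)=d\Gamma(z^i)[z^i]$ are independent and lie in $\mathcal N$. By Lemma 4.2, their span $\mathcal N_1$ has codimension at most one in $\mathcal N$.

We first show that $d\Gamma[v]\notin\mathcal N_1$ whenever $v\in\ker B(z)$ and $v\notin\mathbb Rz$. If $d\Gamma[v]=\sum_i\alpha_i\Gamma(z^i)$, then (7) gives
$$z^1\theta'^T=\sum_{i\ge2}\alpha_iz^i(\theta_i-\theta)^T .$$
Independence of the $z^i$ forces $\theta'=0$, contrary to Lemma 3.2. It follows that $d\Gamma$ embeds $\ker B/\mathbb Rz$ in $\mathcal N/\mathcal N_1$, so $\dim\ker B\le2$.

Now let $(v,u)$ be a cusp. Since $d\Gamma[v]$ spans $\mathcal N/\mathcal N_1$, we may add a multiple of $v$ to $u$ so that $\Gamma_2(v,u)=\sum_i\alpha_i\Gamma(z^i)$. Let $J=\{i\ge2:\alpha_i\ne0\}$. By (7),
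$$u=\alpha_1z+\sum_{i\in J}\alpha_iz^i,\qquad 2v\theta'^T+z\theta''^T=\sum_{i\in J}\alpha_iz^i(\theta_i-\theta)^T . \tag{10}$$
Apply the second identity to vectors orthogonal to $\theta'$. Independence of the $z^i$ shows that $\theta''=\mu\theta'$ and $\theta_i-\theta=s_i\theta'$ for $i\in J$, with real $\mu$ and $s_i$. The identity then becomes
$$2v+\mu z=\sum_{i\in J}\alpha_is_iz^i . \tag{11}$$
By Lemma 3.2, $z^i_y=C_iz_ye^{s_ib_y}$ for $i\in J$. Independence implies that the $s_i$ are distinct and nonzero, and that $b$ takes at least $|J|+1$ values. It also takes at least two values.

By (4), the equation $Bu+d^3f[v,v]=0$ says that $u_y/z_y-b_y^2-a_y\cdot\theta''$ does not depend on $y$. By (6), the same is then true of $u_y/z_y-b_y^2-\mu b_y$. The first identity in (10) now shows that, for a suitable constant $\mu_0$, the function
$$E(x)=x^2+\mu x+\mu_0-\sum_{i\in J}\alpha_iC_ie^{s_ix}$$
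vanishes at every $b_y$. Equation (11) says that $E'$ vanishes there too.

Thus $E$ has at least $2\max(2,|J|+1)\ge|J|+3$ zeros with multiplicity, and $E''$ has at least $|J|+1$. But $E''$ is a nontrivial combination of $|J|+1$ exponentials with distinct exponents, one of them the constant function. It has at most $|J|$ zeros, a contradiction. □

## V. Bifurcations

We take $\sigma=0$ until section V-D.

### A. Splitting Points

Given multiplicities $m_1,\dots,m_r\ge1$, let $\zeta=(z^1,\dots,z^r,\lambda,\beta)$ and
$$\Phi(\zeta)=\Big(\big(\nabla f(z^i)+\lambda\big)_{i=1}^r,\ \sum_im_iz^i-w\Big).$$
The zeros of $\Phi$ give the stationary points in which $z^i$ is repeated $m_i$ times. There is one more unknown than there are equations.

**Definition 5.1:** A stationary point is a *splitting point of order* $M\ge2$ if the following hold.

1) There is a set $\mathcal U$ of $M$ classes with a common value $z^1$, whose block $B$ has kernel $\mathbb Rv$ with $\|v\|=1$. The blocks of the remaining classes $z^2,\dots,z^r$, listed with repetition, are nonsingular.
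2) $\tau:=d^3f(z^1)[v,v,v]\ne0$.
3) (Crossing condition.) For the multiplicities $(M,1,\dots,1)$ and the function $\varepsilon(\zeta)=v^TB(z^1)v$, with $v$ held fixed, the derivative of $(\Phi,\varepsilon)$ is invertible.

We choose the sign of $v$ so that $\tau>0$. Define $\xi$ by $d\Phi[\xi]=0$ and $d\varepsilon[\xi]=1$, and let $\xi_\beta$ be its $\beta$ component.

The auxiliary matrix of [1] is $A=MI_K+B\sum_{i\ge2}B(z^i)^{-1}$. A vector in $\ker d\Phi$ with $\dot\beta=0$ has $\dot\lambda=-B\dot z^1$, $\dot z^i=B(z^i)^{-1}B\dot z^1$ and $A^T\dot z^1=0$, and conversely. Since $\ker d\Phi=\mathbb R\xi$,
$$\xi_\beta\ne0\iff A\text{ is nonsingular}. \tag{12}$$
Definition 5.1 does not require $A$ to be nonsingular. When $M=N$, condition 3 reduces to the crossing condition $d^2h[v,v]\ne0$ of [1]. At secondary bifurcations it also accounts for the motion of $z^1$ along the symmetric branch.

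We will use the extended system for a fold, as in [18]:
$$\Psi(\zeta,\omega)=\big(\Phi(\zeta),\ B(z^1)\omega,\ \|\omega\|^2-1\big).$$
Given condition 1, the crossing condition holds if and only if $d\Psi$ is invertible at $\omega=v$. Indeed, the linearizations of the last two equations can be solved for $\dot\omega$ exactly when $d\varepsilon[\dot\zeta]=0$, and the solution is then unique. So the two square systems have isomorphic kernels.

### B. Explicit Bifurcating Branches

The following description agrees with the generic pattern of [7] when $A$ is nonsingular. We give a direct proof which also covers singular $A$. It uses no special property of $g$ and $h$.

**Theorem 5.2:** Near a splitting point of order $M$ with isotropy $S_M\times\Sigma$, the stationary points form exactly $2^{M-1}$ analytic arcs, which meet only at that point. On one arc the classes in $\mathcal U$ remain equal. There is one further arc for each unordered partition $\mathcal U=\mathcal U_+\cup\mathcal U_-$ into sets of sizes $m,n\ge1$. On it the classes in $\mathcal U_\pm$ have a common value $z_\pm(t)$, the isotropy for $t\ne0$ is $S_m\times S_n\times\Sigma$, and
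$$z_+-z_-=tv+O(t^2),\qquad \beta'(0)=\frac{(m-n)\,\tau\,\xi_\beta}{2M},\qquad v^TB(z_\pm)v=\pm\frac{\tau t}{2}+O(t^2). \tag{13}$$
If $m=n$, then $\beta(t)$ is even. If $m\ne n$, then $\beta'(0)\ne0$ if and only if $A$ is nonsingular.

*Proof:* We first show that the class equation has at most two solutions near $z^1$. Write a solution as $z^1+xv+z^\perp$ with $z^\perp\perp v$. The component of (3) orthogonal to $v$ determines $z^\perp(x,\lambda,\beta)$, and $\partial_xz^\perp=0$ at the splitting point. The remaining scalar equation has second $x$-derivative $\tau\neq0$ there. By Rolle's theorem it has at most two small roots for each nearby $(\lambda,\beta)$.

So the classes in $\mathcal U$ take at most two values at a nearby stationary point. Outside $\mathcal U$, equal classes stay equal by the Implicit Function Theorem, and unequal classes stay unequal by continuity. The points with one value on $\mathcal U$ are the zeros of $\Phi$. They form an arc because $d\Phi$ is onto.

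Fix a partition, and write
$$z_+=z^1+\tfrac nMt\omega,\qquad z_-=z^1-\tfrac mMt\omega,\qquad\|\omega\|=1,$$
where $z^1$ now denotes the mean of the classes in $\mathcal U$. For $t\ne0$, the class equations for $z_\pm$ are equivalent to
$$\tfrac mM\nabla f(z_+)+\tfrac nM\nabla f(z_-)+\lambda=0,\qquad \int_{-m/M}^{n/M}B(z^1+st\omega)\,\omega\,ds=0 . \tag{14}$$
Adjoin the other class equations, the constraint $Mz^1+\sum_{i\ge2}z^i=w$, and $\|\omega\|^2=1$. The resulting system is analytic in $t$, and at $t=0$ it is $\Psi=0$. Since $d\Psi$ is invertible, it has a unique local solution $(\zeta(t),\omega(t))$ with $\omega(0)=v$.

Conversely, consider stationary points with this partition which converge to the splitting point. Put $t=\pm\|z_+-z_-\|$, with the sign chosen so that $\omega\cdot v\ge0$. By (14), every limit of $\omega$ is a unit vector in $\ker B$, so $\omega\to v$. These points therefore eventually lie on the arc.

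Interchanging $\mathcal U_+$ and $\mathcal U_-$ and reversing $t$ gives the same arc, and there are $2^{M-1}-1$ unordered partitions. Different arcs have different patterns of equal classes for $t\ne0$. If $m=n$, the system is even in $t$, and so is its solution.

Now differentiate at $t=0$. The explicit terms in $t$ cancel in the first equation of (14), so $d\Phi[\zeta'(0)]=0$. Pairing the second equation with $v$ gives
$$d\varepsilon[\zeta'(0)]+\tau\,\frac{n-m}{2M}=0 .$$
Hence $\zeta'(0)=(m-n)\tau\xi/(2M)$, which gives $\beta'(0)$. The derivative of $v^TB(z_+)v$ is $(m-n)\tau/(2M)+n\tau/M=\tau/2$. Similarly, that of $v^TB(z_-)v$ is $-\tau/2$. The last assertion follows from (12). □

The first and third formulas in (13) fix the orientation of $t$. All three are unchanged if $v$ is multiplied by a positive constant and $t$ is rescaled accordingly.

### C. Generic Bifurcations

**Lemma 5.3:** For almost every data set, and for all choices of multiplicities, the following hold.

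1) The derivative $d\Phi$ is onto at every zero of $\Phi$ at which $B(z^2),\dots,B(z^r)$ are nonsingular.
2) The derivative $d\Psi$ is invertible at every zero of $\Psi$ at which, in addition, $\ker B(z^1)=\mathbb R\omega$ and $d^3f(z^1)[\omega,\omega,\omega]\ne0$.

*Proof:* Treat $(w,a)$ as a variable. Where $B(z^2),\dots,B(z^r)$ are nonsingular, the derivative of $\Phi$ with respect to $(\lambda,z^2,\dots,z^r,w)$ is block triangular and invertible. Transversality gives the first claim.

For the second, restrict further to the open set where $\operatorname{rank}B(z^1)\ge K-1$ and $d^3f(z^1)[\omega,\omega,\omega]\ne0$. The last two components of $\Psi$ do not involve $(\lambda,z^2,\dots,z^r,w)$. It therefore suffices to show that their derivative in $(z^1,\omega)$ is onto at a zero of $\Psi$.

Variations of $\omega$ yield $\omega^\perp\times\mathbb R$. The variation $\delta z^1=\omega$ yields $(d^3f[\omega,\omega],0)$, which is outside this hyperplane. So transversality applies again, and the system is square. There are only countably many choices of multiplicities. □

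We can now state the main result.

**Theorem 5.4:** Let $\sigma=0$, and fix $K$, $\Omega$ and the analytic function $\phi$. There is a null set $\mathcal E\subset\mathcal D$ with the following property. For every data set outside $\mathcal E$, every $N\ge2$, and every stationary point $(z,\lambda,\beta)$, exactly one of two alternatives holds.

1) No repeated class has a singular block. The nearby stationary points form a single analytic arc, on which the isotropy group is constant.
2) The point is a splitting point of some order $M\ge2$. The nearby stationary points form exactly the $2^{M-1}$ arcs of Theorem 5.2.

In particular, at every symmetry breaking bifurcation exactly one factor $S_M$ of the isotropy group breaks, and on each new branch it breaks to some $S_m\times S_n$ with $m+n=M$.

*Proof:* Let $\mathcal E$ be the union of the null sets of Theorem 4.3 and Lemma 5.3. By Theorem 4.3, at most one of the distinct values taken by the classes has a singular block. Call it $z^1$, choosing any value if there is none.

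Suppose that no repeated class has a singular block. By the Implicit Function Theorem, equal classes stay equal at nearby stationary points, and unequal classes stay unequal by continuity. These points are then the zeros of $\Phi$, with the multiplicities of the distinct values. By part 1 of Lemma 5.3 they form an analytic arc.

Otherwise $z^1$ has a singular block and multiplicity $M\ge2$. Theorem 4.3 gives conditions 1 and 2 of Definition 5.1. Part 2 of Lemma 5.3, with multiplicities $(M,1,\dots,1)$, gives condition 3. Theorem 5.2 completes the proof. □

### D. The Information Bottleneck

When $\sigma=1$, proportional classes have the same centroid and represent one cluster. Mass can be moved between them without changing $G$ or $D$. A cluster splits when such classes cease to be proportional.

**Theorem 5.5:** Let $\sigma=1$. For almost every data set the following holds for every $N$, every stationary point $(z,\lambda^*,\beta^*)$, and every class $z^\nu$. There is a neighborhood of $z^\nu/\langle z^\nu\rangle$ in which (3) has at most one solution of mass one, for each $(\lambda,\beta)$ near $(\lambda^*,\beta^*)$. Consequently, classes which are proportional at a stationary point are proportional at all nearby stationary points.

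*Proof:* Take data as in Theorem 4.4. If the claim fails, there are $(\lambda_k,\beta_k)\to(\lambda^*,\beta^*)$ and solutions $x_k\ne\tilde x_k$ of mass one, both converging to $\hat z=z^\nu/\langle z^\nu\rangle$. Along a subsequence, $(\tilde x_k-x_k)/\|\tilde x_k-x_k\|$ converges to a unit vector $v$ with $\langle v\rangle=0$. Subtracting the two class equations and passing to the limit gives $B(\hat z)v=0$.

The function $f(x)+\lambda_k\cdot x$ is homogeneous of degree one, so it vanishes at its critical points $x_k$ and $\tilde x_k$. Its restriction to the line through them has two double zeros. The third derivative of this restriction therefore vanishes between them. In the limit, $d^3f(\hat z)[v,v,v]=0$.

By homogeneity, both conclusions also hold at $z^\nu$. This contradicts Theorem 4.4. The final assertion follows because (3) is invariant under scaling of a class. □

Theorem 5.5 allows jumps, and it allows the growth of a new cluster from zero mass at a different centroid, which is the second mechanism of [11].

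## VI. Consequences of the Bifurcations

We return to $\sigma=0$, with data outside $\mathcal E$.

### A. Stability and Optimality

Each nonempty proper subset $\mathcal U_+\subset\mathcal U$, of size $m$, determines a *half-branch*. This is the part $t>0$ of the corresponding arc, and there are $2^M-2$ of them. When we ask whether a point solves (2), we take $D_0$ to be the value of $D$ at that point.

**Theorem 6.1:** Consider a splitting point of order $M$ and a half-branch near it.

1) If $m\ge2$, the half-branch contains no local solution of (1) or (2). This remains true along its continuation, until it meets a splitting point.
2) If $m=1$ and $M\ge3$, it contains no local solution of (1) for small $t$. If also $M<N$, it contains no local solution of (2) for small $t$.
3) If $M\ge3$, the splitting point is not a local solution of (1). Hence a continuous path of stationary points which locally solve (1) can change isotropy only at splitting points of order two.

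*Proof:* Write $F=G+\beta D$. At a stationary point, the gradients of the constraints in (2) are dependent only if all $\nabla h(z^\nu)$ agree. By (3), all $\nabla g(z^\nu)$ would then agree, and all classes would be equal. So the second order condition applies to (2) at every nonuniform stationary point.

1) By (13), $B(z_+)$ has a positive eigenvalue for small $t>0$. Let $x_+$ be an eigenvector. Vary one class of $\mathcal U_+$ by $x_+$ and another by $-x_+$. This variation is tangent to all the constraints, and its second variation is $2x_+^TB(z_+)x_+>0$. By Theorem 5.4, the isotropy stays constant and the repeated block $B(z_+)$ stays nonsingular until a splitting point is met. The positive eigenvalue therefore persists.

2) Here $n=M-1\ge2$. Let $x$ vary the class in $\mathcal U_+$ by $nv$ and each class in $\mathcal U_-$ by $-v$. Then $\sum_\nu x^\nu=0$, and by (13),
$$d^2F[x,x]=\tfrac12n(n-1)\tau t+O(t^2)>0 .$$
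This proves the claim for (1).

If $M<N$, the splitting point is nonuniform. So there is a variation $x_0$ with $\sum_\nu x_0^\nu=0$ and $dD[x_0]\ne0$ there. Along the half-branch $dD[x]=O(t)$, so $x+\mu x_0$ is tangent to all the constraints for some $\mu=O(t)$. Since $x$ is in the kernel of $d^2F$ at $t=0$, this correction changes the second variation by $O(t^2)$. It remains positive.

3) At the splitting point, with the same $x$,
$$F(z+sx)-F(z)=\tfrac16(n^3-n)\tau s^3+O(s^4),$$
which is positive for small $s>0$. The last assertion follows from Theorem 5.4. □

This accounts for the observation in [1, section VIII-A]. A half-branch with $m\ge2$ has an ascent direction which separates two equal classes, and no saddle-node can remove it.

### B. The Curve $R_H$

Consider the Information Distortion problem, with natural logarithms, and let
$$R_H(I_0)=\max\{H(T|Y): I(X;T)\ge I_0\}.$$
For a function $\eta(y)$, write $\bar\eta(X)=\mathbb E[\eta(Y)\mid X]$. At the uniform class $w/N$, and for $v_y=w_y\eta(y)/N$, direct differentiation gives
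$$N\,v^TBv=-\mathbb E\eta^2+\beta\operatorname{Var}\bar\eta,\qquad N\,d^3f[v,v,v]=\mathbb E\eta^3-\beta\big(\mathbb E\bar\eta^3-(\mathbb E\eta)^3\big). \tag{15}$$
Assume that $X$ and $Y$ are not independent, which excludes a null set. Let $\rho>0$ be their maximal correlation. Thus $\rho^2$ is the maximum of $\mathbb E\bar\eta^2$ subject to $\mathbb E\eta=0$ and $\mathbb E\eta^2=1$. Let $\eta$ attain it, and put
$$\gamma=\mathbb E\eta^3-\rho^{-2}\,\mathbb E\bar\eta^3 .$$
By (15), the block first becomes singular at $\beta^*=\rho^{-2}$. By Theorem 5.4 the uniform clustering is then a splitting point of order $N$. Hence $\eta$ is unique up to sign and $\gamma\ne0$, and we choose the sign so that $\gamma>0$.

Here $\tau=\gamma/N$ and $\xi_\beta=1/d^2h[v,v]=N/\rho^2$. Along a half-branch,
$$\beta=\frac1{\rho^2}+\frac{(m-n)\gamma}{2N\rho^2}\,t+O(t^2),\qquad I(X;T)=\frac{mn\rho^2}{2N^2}\,t^2+O(t^3). \tag{16}$$

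For example, let $p=\frac1{10}\begin{pmatrix}7&1\\1&1\end{pmatrix}$. Then $\rho=3/8$, $\eta=(-1/2,\,2)$ and $\gamma=15/16$, and Definition 5.1 follows directly from (15). For $N=3$ and $m=1$ we obtain $\beta'(0)=-10/9$. Thus the assertion of [1, Theorem 6.3], that $\beta'(0)=0$ on every branch, is false. By Theorems 5.2 and 5.4, for almost every data set it fails at every $M$-singular point of [1] with $M\ge3$.

**Theorem 6.2:** For almost every $p(X,Y)$ with finite alphabets of size at least two, and every $N\ge2$, the following holds for all sufficiently small $I_0>0$. The maximum $R_H(I_0)$ is attained at exactly $N$ clusterings, one on each half-branch with $m=1$ at $\beta^*$. They have isotropy $S_{N-1}$, and
$$R_H(I_0)=\log N-\frac{I_0}{\rho^2}+\frac{\sqrt2\,(N-2)\,\gamma}{3\sqrt{N-1}\,\rho^3}\,I_0^{3/2}+O(I_0^2).$$
In particular, $R_H$ is not concave when $N\ge3$.

*Proof:* Let $x$ be the displacement from the uniform clustering. Put $Q(x)=\log N-H(T|Y)$ and $I(x)=I(X;T)$. Both functions vanish to second order at $0$. The function $Q$ is strictly convex, with a positive definite quadratic part. By (15),
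$$Q\ge\beta^*I-O(\|x\|^3),$$
and $Q=\beta^*I+O(t^3)$ along a half-branch.

Comparison with a half-branch shows that any maximizer has $Q\le\beta^*I_0+O(I_0^{3/2})$. Hence $x\to0$ as $I_0\to0$, and $\|x\|^2=O(I_0)$. The constraint is active, since $Q$ has no local minimum other than $0$. Therefore $Q=\beta^*I_0+O(I_0^{3/2})$, and
$$dQ(x)[x]=2\beta^*I_0+O(I_0^{3/2}),\qquad dI(x)[x]=2I_0+O(I_0^{3/2})\ne0 .$$
So the maximizer is a stationary point, with multiplier $\beta=dQ[x]/dI[x]$ tending to $\beta^*$.

By Theorem 5.2 it lies on a half-branch, and by Theorem 6.1 that half-branch has $m=1$. There are $N$ of these, and they are permuted by $S_N$. By (16), $I$ is strictly increasing in small $t$ on each of them. This proves the first claim.

Along the half-branch, stationarity gives $R_H'(I_0)=-\beta$. Eliminating $t$ from (16),
$$\beta=\frac1{\rho^2}-\frac{(N-2)\gamma}{\sqrt{2(N-1)}\,\rho^3}\sqrt{I_0}+O(I_0).$$
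Integration gives the expansion. For $N\ge3$ the curve lies above its tangent at $0$ for small $I_0$, so it is not concave. □

In [1] and [19], the failure of concavity is inferred from a saddle-node computed for one data set. Theorem 6.2 shows that it is the typical behavior for every $N\ge3$.

## VII. Conclusions

For almost every data set, the branches with isotropy $S_m\times S_n$ are the only symmetry breaking branches of the Information Distortion method and of basic Deterministic Annealing. This holds on all components of the stationary set, including those which annealing never reaches, and no hypothesis has to be checked at the bifurcation. For the Information Bottleneck and mass-constrained Deterministic Annealing, clusters of positive mass do not split at all for almost every data set. The binary symmetric channel shows that the classification can fail for special data.

### Future work

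Theorem 5.4 determines how the arcs meet and which symmetries they carry. It does not control all the derivatives of $\beta$ along them. We have not proved that $\beta''\ne0$ at symmetry preserving turning points or on the branches with $m=n$. Nor have we proved that $A$ is nonsingular at every secondary splitting point. Whether these further properties hold for almost every data set remains open. Theorem 6.2 concerns only small information rates, and we make no claim that annealing reaches a global optimum.
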